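# Local tabularity and tractability of finite-variable fragments of propositional modal logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** While every locally tabular modal logic has polynomial-time decidable finite-variable fragments, one variable makes the logics **KB** and **KTB** of symmetric frames PSPACE-hard. Rybakov and Shkatov asked what separates the logics with tractable finite-variable fragments from the others. Assuming the Exponential Time Hypothesis (ETH), we answer this for all normal extensions of **KB**, Kripke complete or not: the finite-variable fragments of such a logic are all polynomial-time decidable if, and only if, it is locally tabular. We also show, unconditionally, that this criterion fails without symmetry. There is a coNP-complete extension of **T** that is not locally tabular, although all its finite-variable fragments are polynomial-time decidable, formulas being written as strings. Under ETH, the criterion holds for all extensions of a logic of the modal cube exactly when that logic is not **K**, **KD**, or **T**.

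**Keywords:** propositional modal logic, symmetric frames, finite-variable fragments, local tabularity, computational complexity

## 1 Introduction

While bounding the number of variables makes **S5** decidable in polynomial time, it does little for most other familiar modal logics. The single-variable fragments of **K**, **T**, and **S4** are PSPACE-hard [5], and two variables make **S4.3**, **GL.3**, and **Grz.3** coNP-hard [1]. Rybakov and Shkatov [10] proved PSPACE-hardness of the single-variable fragments of all logics between **K** and **KTB**. They then asked for the borderline between the logics whose finite-variable fragments are tractable and the remaining ones.

One reason for tractability, noted in [10], is local tabularity. It is natural to ask whether this is the only reason. The lower bounds just mentioned do not settle the matter, since they use particular frames. An arbitrary extension of **KB** need not have those frames, and need not even be Kripke complete.

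In this paper, we show that, under ETH, local tabularity is exactly the borderline for the normal extensions of **KB** (Theorem 3.6). Under the non-uniform version of ETH, five variables suffice for intractability (Theorem 3.7). These lower bounds are superpolynomial; we do not prove coNP-hardness in every case. We then show that, for logics of reflexive frames, the borderline lies elsewhere. We construct a logic that is not locally tabular, but whose consistent formulas in a fixed number of variables have models of size logarithmic in their length (Theorem 4.4).

As in [5, 1, 10], we simulate variables by formulas. For this, we need $n$ formulas with disjoint non-empty truth sets. Failure of local tabularity always supplies such formulas, but their length may be exponential in $n$, which yields no lower bound. The main work is to reduce the length to $2^{O(\sqrt n\log n)}$ in the symmetric case. We start from Mählmann's description [8] of the graph classes of unbounded shrub-depth. That description has been applied by Jedelský [7] to a related problem, first-order model checking parameterized by the number of individual variables.

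Section 2 introduces the tools and deals with two easy cases, including that of transitive frames. Section 3 is devoted to symmetric frames, and Section 4 to reflexive frames. Section 5 draws conclusions for the modal cube.

## 2 Preliminaries

Formulas are built from variables $p_1,p_2,\ldots$ using $\bot$, $\to$, and $\Diamond$. Other connectives are abbreviations; note that the exclusive disjunction $\varphi\oplus\psi$ contains two copies of each argument. We write $\Diamond^{\le n}\varphi$ for $\varphi\vee\Diamond\varphi\vee\dots\vee\Diamond^n\varphi$, and $[n]$ for $\{1,\ldots,n\}$. The *length* $|\varphi|$ is the number of occurrences of variables and connectives in $\varphi$. A *$k$-formula* is one whose variables are among $p_1,\ldots,p_k$.

By a *logic* we mean a normal modal logic; see [2] for background. The set of $k$-formulas in a logic $L$ is denoted by $L(k)$. We say that $L$ has *tractable fragments* if $L(k)\in\mathrm P$ for every $k$. A logic is *locally tabular* if, for every $k$, it has finitely many non-equivalent $k$-formulas. Such a logic has tractable fragments, since a $k$-formula can be evaluated in its finite free $k$-generated algebra.

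A logic is *$m$-transitive* if it contains $\Diamond^{m+1}p_1\to\Diamond^{\le m}p_1$, and *pretransitive* if it is $m$-transitive for some $m$.

ETH [6] states that, for some $\varepsilon>0$, satisfiability of 3-CNFs with $n$ variables cannot be decided in time $O(2^{\varepsilon n})$. *Non-uniform ETH* states the same about the size of Boolean circuits.

A *cone* of $L$ is a subframe $\langle W,R\rangle$ of the canonical frame of $L$ generated by one world, its *root*. The relation $R$ is symmetric if $\mathbf{KB}\subseteq L$, and transitive if $\mathbf{K4}\subseteq L$. For $U\subseteq W$, let $\Diamond U$ be the set of worlds with a successor in $U$.

A subset of $W$ is *admissible* if it is the truth set of a formula under the canonical valuation. Admissible sets are closed under the Boolean operations and $\Diamond$, and they separate distinct worlds. If $yRx$ fails, then $y\notin\Diamond U$ for some admissible $U\ni x$. If $L$ is $m$-transitive, then the root lies in $\Diamond^{\le m}U$ for every non-empty admissible $U$.

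In a *model on a cone*, the variables take admissible values; all formulas of $L$ are then true throughout the model. A formula *defines* its truth set. Fewer than $2^k$ pairwise disjoint admissible sets can be *labelled* with $k$ variables: under a suitable valuation, each is defined by a conjunction of $k$ literals.

The first lemma is a form of Maltsev's criterion of local finiteness; cf. [13].

**Lemma 2.1.** *Suppose that, for every $k$, there is $f$ such that the worlds of each cone of $L$ fall into at most $f$ classes according to the $k$-formulas they contain. Then, $L$ is locally tabular.*

**Proof.** Filtration of a cone through the set of all $k$-formulas gives a model with at most $f$ worlds that preserves their truth. There are finitely many such models, up to isomorphism. Hence, there are finitely many maximal consistent sets of $k$-formulas. □

Formulas $\delta_1,\ldots,\delta_n$ form a *system of addresses* for $L$ if, in some model on a cone of $L$, they define non-empty pairwise disjoint sets.

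**Lemma 2.2.** *Let $L$ be $m$-transitive, and let $q_1,\ldots,q_b$ be variables not occurring in $\delta_1,\ldots,\delta_n$. Given a Boolean formula $\psi$ in variables $z_{ij}$, where $i\in[n]$ and $j\in[b]$, obtain $\psi^*$ by substituting $\Diamond^{\le m}(\delta_i\wedge q_j)$ for $z_{ij}$. If $\psi$ is unsatisfiable, then $\neg\psi^*\in L$. If $\delta_1,\ldots,\delta_n$ form a system of addresses, then the converse also holds.*

**Proof.** The first claim follows from closure under substitution. For the second, take a model witnessing that the $\delta_i$ are addresses, and an assignment satisfying $\psi$. Make $q_j$ true on the union of the sets defined by those $\delta_i$ for which $z_{ij}$ is true. Then, $\psi^*$ is true at the root. □

**Lemma 2.3.** *If $L$ is not pretransitive, then $L(2)$ is coNP-hard.*

**Proof.** The formula $\delta_i=\Diamond^ip_1\wedge\neg\Diamond^{\le i-1}p_1$ says that the nearest $p_1$-world is exactly $i$ steps away. For every $n$, the formula $\delta_n$ is consistent, and so is true at the root of a cone. A shortest path from the root to a $p_1$-world meets each of the disjoint sets defined by $\delta_n,\ldots,\delta_1$. Now argue as in Lemma 2.2, substituting $\Diamond^{\le n}(\delta_i\wedge p_2)$ for the $i$th variable. □

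Worlds of a cone need not be definable, so we will replace them with small admissible sets. Call a finite set $X$ of worlds *firm* if, for every choice of admissible sets $V(x)\ni x$, where $x\in X$, there are admissible sets $U(x)$ such that $x\in U(x)\subseteq V(x)$ and
$$U(y)\subseteq\Diamond U(x)\quad\text{whenever } x,y\in X\text{ and }yRx.$$
Subsets of firm sets are firm.

**Lemma 2.4.** *Let $x_1,\ldots,x_r$ be distinct worlds of a cone, let $V(x_i)\ni x_i$ be admissible, and let $\{x_1,\ldots,x_s\}$ be firm, where $s\ge0$. There are pairwise disjoint admissible sets $U(x_i)$, with $x_i\in U(x_i)\subseteq V(x_i)$, such that*

1. *if $x_jRx_i$ fails, then $U(x_j)\cap\Diamond U(x_i)=\varnothing$;*
2. *if $x_jRx_i$, and either $i<j$ or $i,j\le s$, then $U(x_j)\subseteq\Diamond U(x_i)$.*

**Proof.** Start with disjoint admissible sets satisfying $x_i\in U(x_i)\subseteq V(x_i)$. Whenever $x_jRx_i$ fails, take an admissible $Y\ni x_i$ with $x_j\notin\Diamond Y$, intersect $U(x_i)$ with $Y$, and remove $\Diamond Y$ from $U(x_j)$. This gives (1), which survives further shrinking. Next, shrink the first $s$ sets using firmness. Finally, for $j=s+1,\ldots,r$ in turn, intersect $U(x_j)$ with every $\Diamond U(x_i)$ such that $i<j$ and $x_jRx_i$. □

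We call $U$ a *thickening* of the sequence. Unless stated otherwise, $s=0$ and $V(x_i)=W$.

The transitive case is now easy. It generalizes the two-variable lower bounds of [1] for logics of linear frames.

**Theorem 2.5.** *If $\mathbf{K4}\subseteq L$ and $L$ is not locally tabular, then $L(2)$ is coNP-hard.*

**Proof.** Extensions of **K4** of finite depth are locally tabular [11]; see also [2, Section 12.4]. So, for every $n$, some cone contains distinct worlds $x_1,\ldots,x_n$ such that, for $i<j$, the relation $x_jRx_i$ holds and $x_iRx_j$ fails. Take a thickening $U$, and put $D_i=U(x_i)\cup\Diamond U(x_i)$ and $D_{n+1}=\varnothing$. Then,
$$D_{i+1}\subseteq D_i,\qquad \Diamond D_i\subseteq D_i,\qquad x_i\in D_i\setminus D_{i+1}.$$
Make $p_1$ true exactly on the sets $D_i\setminus D_{i+1}$ with $i$ odd. Put $\sigma_1=p_1$, and let $\sigma_{i+1}$ be $\neg p_1\wedge\Diamond\sigma_i$ for odd $i$, and $p_1\wedge\Diamond\sigma_i$ for even $i$. By induction, $\sigma_i$ is true at $x_i$ and false outside $D_i$. Thus, the formulas $\sigma_i\wedge\bigwedge_{i<j\le n}\neg\sigma_j$ form a system of addresses. They are computable in time polynomial in $n$, so Lemma 2.2 gives the reduction. □

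## 3 Complexity of finite-variable fragments: symmetric frames

Throughout this section, $\mathbf{KB}\subseteq L$. We first find one of two configurations in the cones of $L$, and then extract short addresses from each.

A *half-graph of order $t$* in a symmetric frame consists of distinct worlds $a_1,\ldots,a_t,b_1,\ldots,b_t$ such that $a_iRb_j$ if, and only if, $i\le j$. Nothing is required of the other pairs.

A *$t$-array* consists of distinct worlds $x_i^c$, where $i,c\in[t]$, and sets $F_1,\ldots,F_t\subseteq[t]$ such that, for distinct $x_j^d$ and $x_i^c$,
$$x_j^d\,R\,x_i^c\iff (j\in F_i)\ \oplus\ (c=d\text{ and }|i-j|=1).\tag{1}$$
The worlds with superscript $c$ form the $c$th *column*. Thus, the columns are paths whose edges are obscured by the sets $F_i$.

**Theorem 3.1** (Mählmann [8, Theorem 1.6]). *For every $t$, there are $h$ and $s$ with the following property. Every finite symmetric frame with no half-graph of order $t$ and no $t$-array has a colouring with $s$ colours and equivalence relations ${\approx_0}\supseteq\dots\supseteq{\approx_h}$, the first universal and the last the equality, such that, for distinct $x$ and $y$, whether $xRy$ depends only on their colours and on the largest $i$ with $x\approx_i y$.*

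In the terminology of [8], which ignores loops, arrays are the flipped $tP_t$, and the conclusion is bounded shrub-depth [4]. Every flipped half-graph of order $t+1$ in the sense of [8] contains a half-graph of order $t$ in our sense.

The next proof uses a standard count of types of shallow trees; cf. [3, 7].

**Lemma 3.2.** *If $L$ is not locally tabular, then its cones contain half-graphs of every order or $t$-arrays for every $t$.*

**Proof.** Otherwise, Theorem 3.1 applies, with the same $h$ and $s$, to all finite subframes of all cones. By propositional compactness, every cone itself has such a colouring and such equivalence relations.

Fix $k$, and refine the colours so that they also record reflexivity and the canonical values of $p_1,\ldots,p_k$. The *type* of an $\approx_h$-class is the colour of its element. For $i<h$, the type of an $\approx_i$-class records, for each type, whether none, one, or at least two of its $\approx_{i+1}$-subclasses have that type. The *signature* of a world is the sequence of types of the classes containing it. The number of signatures is bounded in terms of $h$, $s$, and $k$.

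We claim that equality of signatures is a bisimulation. Let $x$ and $x'$ have the same signature, and let $xRy$. If $y=x$, then $x'Rx'$. Otherwise, let $i$ be largest with $x\approx_i y$. The $\approx_i$-class of $x'$ has an $\approx_{i+1}$-subclass that omits $x'$ and has the same type as the $\approx_{i+1}$-class of $y$. Descending through its subclasses, we find a world $y'$ with the signature of $y$. The pairs $x,y$ and $x',y'$ have the same colours and separate at the same level, so $x'Ry'$.

Thus, worlds with equal signatures contain the same $k$-formulas. By Lemma 2.1, $L$ is locally tabular. □

**Lemma 3.3.** *If $L$ is pretransitive and its cones contain half-graphs of every order, then $L(4)$ is coNP-hard.*

**Proof.** In a large half-graph, define $x_0,\ldots,x_n$ by $x_{2i}=b_{i+1}$ and $x_{2i-1}=a_i$. For odd $j$ and even $l$, we have $x_jRx_l$ exactly when $j\le l+1$. Take a thickening $U$. Label the four sets $\bigcup\{U(x_j):j\equiv i \pmod 4\}$ with three variables, and let $\gamma_i$ be their labels, with indices read modulo 4. Put $\sigma_0=\gamma_0$ and
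$$\sigma_{i+1}=\begin{cases}\gamma_{i+1}\wedge\Diamond\sigma_i&\text{if $i$ is odd},\\ \gamma_{i+1}\wedge\neg\Diamond(\gamma_i\wedge\neg\sigma_i)&\text{if $i$ is even}.\end{cases}$$

We show by induction that $\sigma_i$ defines $\bigcup\{U(x_j):j\ge i,\ j\equiv i \pmod 4\}$. Let $j\equiv i+1\pmod 4$.

Suppose that $i$ is odd. If $j\ge i+1$, then $U(x_j)\subseteq\Diamond U(x_i)$. If $j\le i-3$, then $x_j$ sees no $x_l$ with odd $l\ge i$, so $\Diamond\sigma_i$ is false on $U(x_j)$.

Suppose that $i$ is even. Then, $\gamma_i\wedge\neg\sigma_i$ defines the union of the sets $U(x_l)$ with $l\le i-4$ and $l\equiv i\pmod 4$. If $j\le i-3$, then $U(x_j)\subseteq\Diamond U(x_{j-1})$, and $j-1$ is such an $l$. If $j\ge i+1$, then $x_j$ sees no such $x_l$.

This completes the induction. Hence, $\sigma_i\wedge\neg\sigma_{i+4}$ defines $U(x_i)$ and has length $O(n)$. Lemma 2.2 gives the reduction. □

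We turn to arrays. Comparing two columns cancels the sets $F_i$. Indeed, by (1), if $c\ne d$ and $y$ is a world of the array other than $x_i^c$ and $x_i^d$, then
$$(yRx_i^c)\oplus(yRx_i^d)\iff y\in\{x_{i-1}^c,\,x_{i+1}^c,\,x_{i-1}^d,\,x_{i+1}^d\}.\tag{2}$$
This lets us move along several pairs of columns, at a cost exponential in the distance travelled.

**Lemma 3.4.** *In a $t$-array, take $g\ge1$ disjoint pairs $(c_a,d_a)$ of columns and indices $i_a\le t-\ell$, where $a\in[g]$. For $0\le s\le\ell$, put*
$$X_s=\{x_{i_a+s}^{c_a},\ x_{i_a+s}^{d_a}:a\in[g]\}.$$
*Let $U$ be a thickening of a sequence in which $X_0,\ldots,X_\ell$ occur in this order. Let $\Gamma_1$ and $\Gamma_2$ be the unions of the sets $U(x)$ over the worlds $x\in X_1\cup\dots\cup X_\ell$ lying in the columns $c_a$ and $d_a$, respectively.*

*Suppose that, in some model, formulas of length at most $\lambda$ define $\Gamma_1$, $\Gamma_2$, and each $U(x)$ with $x\in X_0$. Then, each $U(x)$ with $x\in X_s$ is defined by a formula $\delta(x)$ of length $\lambda(2g)^{O(s+1)}$. These formulas are obtained from the given ones by a recursion independent of the array.*

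**Proof.** Let $\gamma_1$ and $\gamma_2$ define $\Gamma_1$ and $\Gamma_2$. Suppose that the formulas for $X_0,\ldots,X_s$ have been constructed. For $c=c_a$, $d=d_a$, and $i=i_a+s$, put
$$\delta(x_{i+1}^c)=\gamma_1\wedge\bigl(\Diamond\delta(x_i^c)\oplus\Diamond\delta(x_i^d)\bigr)\wedge\neg\bigvee_{y\in X_1\cup\dots\cup X_s}\delta(y),$$
and define $\delta(x_{i+1}^d)$ likewise, using $\gamma_2$.

The first and third conjuncts leave only sets $U(y)$ with $y\in X_{s+1}\cup\dots\cup X_\ell$. By Lemma 2.4, the middle conjunct has on such a set the constant value given by (2). So, the two formulas define $U(x_{i+1}^c)$ and $U(x_{i+1}^d)$. Each stage multiplies the total length of all available formulas by $O(g)$. □

The next lemma is the core of the proof. Roughly, a step along a column is cheap unless it reveals a new set $F_i$. If new sets are few, we can travel far. If they are many, they let us name many starting points for Lemma 3.4.

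**Lemma 3.5.** *Suppose that the cones of $L$ contain $t$-arrays for every $t$. There is a constant $C$ such that, for all $g,N,\ell\ge2$, the logic $L$ has a system of addresses consisting of 4-formulas and having one of the following forms:*

- (A) *$N$ formulas of length at most $(gN)^{Cg}$;*
- (B) *$g\ell$ formulas of length at most $(gN)^{Cg}g^{C\ell}$.*

*Moreover, there is an algorithm that, given $g,N,\ell$ and a suitable string of at most $CgN$ bits, writes down such a system in time polynomial in $(gN)^gg^\ell$.*

**Proof.** All implicit constants depend only on $L$. We distinguish two cases.

*Case 1: for some $r\ge2$, there is no $r$-array whose first two columns together form a firm set.*

Take an $rg$-array. Divide its first two columns into blocks
$$B_a=\{x_i^1,\ x_i^2:(a-1)r<i\le ar\},\qquad a\in[g].$$
Each block consists of the first two columns of an $r$-array, and so is not firm. Choose sets $V(x)$ witnessing this for every block. Order the worlds of the blocks by their lower indices, and take a thickening with $U(x)\subseteq V(x)$.

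Apply Lemma 3.4 to the single pair of columns $(1,2)$, starting at index 1. It suffices to label $U(x_1^1)$, $U(x_1^2)$, $\Gamma_1$, and $\Gamma_2$. All the sets $U(x)$ are then defined by formulas of length $2^{O(g)}$.

For $y\in B_a$, put $U^0(y)=U(y)$ and
$$U^{s+1}(y)=U^s(y)\cap\bigcap\{\Diamond U^s(x):x\in B_a,\ yRx\}.$$
By induction, $y\in U^s(y)$. If some step changed none of the sets of a block, those sets would satisfy the condition in the definition of firmness, contrary to the choice of $V$. Therefore, the sets
$$\bigcup_{y\in B_a}\bigl(U^s(y)\setminus U^{s+1}(y)\bigr),\qquad a\in[g],\quad 0\le s<\ell,$$
are non-empty. They are pairwise disjoint. Since a block has $2r$ worlds, they are defined by formulas of length $2^{O(g+\ell)}$. This gives (B). The formulas are determined by the restrictions of $R$ to the blocks, that is, by $O(g)$ bits.

*Case 2: for every $t\ge2$, there is a $t$-array whose first two columns together form a firm set.*

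Take such an array with $t=N+\ell+2g+2$. Let $\mathcal P_i$ be the partition of $[N]$ according to membership in $F_1,\ldots,F_i$; in particular, $\mathcal P_0=\{[N]\}$. Call $i$ *new* if $\mathcal P_i\ne\mathcal P_{i-1}$, and *old* otherwise. Let $M$ be the least $i$ such that $|\mathcal P_i|\ge g$ or $i=N$. Then, $|\mathcal P_{M-1}|<g$, and fewer than $g$ indices $i\le M$ are new.

If $M<N$, choose $i_1,\ldots,i_g$ in distinct classes of $\mathcal P_M$ by a fixed rule. Define $X_0,\ldots,X_\ell$ as in Lemma 3.4, using the pairs of columns $(2a+1,2a+2)$. If $M=N$, let these sets be empty.

List first the firm set $\{x_i^1,x_i^2:i\in[N]\}$, and then $X_0,\ldots,X_\ell$. Take a thickening $U$ with this firm initial part. Label the following twelve disjoint sets with four variables:

- $U(x_1^1)$ and $U(x_1^2)$, with labels $\delta(x_1^1)$ and $\delta(x_1^2)$;
- for $c\in\{1,2\}$ and each residue $i$ modulo 3, the set $\bigcup\{U(x_j^c):2\le j\le N,\ j\equiv i\pmod 3\}$, with label $\gamma_i^c$;
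- the unions of the sets $U(x)$ over the worlds $x\in X_0$ in odd and in even columns, with labels $\eta_1$ and $\eta_2$;
- the sets $\Gamma_1$ and $\Gamma_2$ of Lemma 3.4.

We construct formulas $\delta(x_i^c)$ defining $U(x_i^c)$, for $i\le M$ and $c\in\{1,2\}$. Suppose that this has been done up to some $i<M$. If $i$ is new, put
$$\delta(x_{i+1}^c)=\gamma_{i+1}^c\wedge\bigl(\Diamond\delta(x_i^1)\oplus\Diamond\delta(x_i^2)\bigr).$$
The first conjunct fixes the column and excludes the indices $i-1$ and $i$. All the worlds involved lie in the firm part, so the formula is correct by Lemma 2.4 and (2).

Suppose that $i$ is old. For $e<i$ and $j\in[N]$, the formula $\Diamond\delta(x_e^{3-c})$ is true throughout $U(x_j^c)$ if $j\in F_e$, and false throughout it otherwise. The set $F_i\cap[N]$ is a union of fewer than $g$ classes of $\mathcal P_{i-1}$. Each class is determined by membership in the sets $F_e$ with $e<i$ new. Hence, some Boolean combination $\rho$ of the corresponding formulas $\Diamond\delta(x_e^{3-c})$, with fewer than $g^2$ occurrences of them, is true throughout $U(x_j^c)$ if $j\in F_i$, and false throughout it otherwise. Put
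$$\delta(x_{i+1}^c)=\begin{cases}\gamma_{i+1}^c\wedge\neg\rho\wedge\Diamond\delta(x_i^c)&\text{if }i+1\notin F_i,\\ \gamma_{i+1}^c\wedge\rho\wedge\neg\Diamond\delta(x_i^c)&\text{if }i+1\in F_i.\end{cases}$$
By (1), within the set defined by $\gamma_{i+1}^c$, the formulas $\rho$ and $\Diamond\delta(x_i^c)$ disagree exactly on $U(x_{i+1}^c)$. So, this formula is also correct. It uses $\delta(x_i^c)$ only once.

Let $\lambda_i$ be the greatest length of the formulas $\delta(x_e^c)$ with $e\le i$. If $i$ is new, then $\lambda_{i+1}=O(\lambda_i)$. If $i$ is old, then
$$\lambda_{i+1}\le\lambda_i+O(g^2\lambda_e),$$
where $e$ is the last new index before $i$, or 1 if there is none. The new indices divide the construction into at most $g$ stretches, and each stretch multiplies the length by $O(g^2N)$. Therefore, $\lambda_M\le(gN)^{O(g)}$.

If $M=N$, the formulas $\delta(x_1^1),\ldots,\delta(x_N^1)$ give (A).

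Suppose that $M<N$. For $e\le M$ and $x_{i_a}^d\in X_0$, the formula $\Diamond\delta(x_e^1)$ is true throughout $U(x_{i_a}^d)$ if $i_a\in F_e$, and false throughout it otherwise. The sets $F_e$ with $e\le M$ new distinguish $i_1,\ldots,i_g$ from one another. Thus, $U(x_{i_a}^d)$ is defined by the conjunction of $\eta_1$ or $\eta_2$ with fewer than $g$ formulas of the form $\Diamond\delta(x_e^1)$ or $\neg\Diamond\delta(x_e^1)$. Lemma 3.4 now gives (B).

Finally, all these formulas are determined by $M$ and the sets $F_i\cap[N]$ with $i\le M$. To specify these, it suffices to give $M$, the partition $\mathcal P_{M-1}$, a list of its classes for each $i<M$, and the set $F_M\cap[N]$. This takes $O(gN)$ bits. In both cases, following the recursions takes time polynomial in the stated bound. □

**Theorem 3.6.** *Assume ETH. A normal extension of $\mathbf{KB}$ has tractable fragments if, and only if, it is locally tabular.*

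**Proof.** Suppose that $L$ has tractable fragments but is not locally tabular. Since ETH implies $\mathrm P\ne\mathrm{NP}$, Lemmas 2.3, 3.2, and 3.3 show that $L$ is pretransitive and that Lemma 3.5 applies.

Fix $g\ge2$. Let $\psi$ be a 3-CNF with $n$ variables; after deleting repeated clauses, it has length $O(n^3)$. Put
$$N=\lceil n/g^2\rceil+1,\qquad \ell=\lceil n/g\rceil+1.$$
Run the algorithm of Lemma 3.5, within its time bound, on every string of at most $CgN$ bits. Keep the outputs that consist of 4-formulas whose number and lengths are as in (A) or (B).

- For an output as in (A), form $\psi^*$ as in Lemma 2.2 with $b=g^2$, and test whether $\neg\psi^*\in L(4+g^2)$.
- For an output as in (B), do so with $b=1$, and test whether $\neg\psi^*\in L(5)$.

In either case, at least $n$ variables are simulated. Declare $\psi$ satisfiable if some test is negative. This is correct by Lemma 2.2, since at least one output is a system of addresses.

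There are $2^{O(n/g+g)}$ strings. For fixed $g$, a test of the first kind has an input of polynomial length, and so takes polynomial time. Producing an output, or running a test of the second kind, takes time $n^{O_g(1)}g^{O(\ell)}$. The constant in $O(\ell)$ does not depend on $g$, since tests of the second kind always concern the same fragment $L(5)$. The total time is thus
$$n^{O_g(1)}\,2^{O(n\log g/g)},$$
where the last implicit constant is independent of $g$. For large $g$, this contradicts ETH. □

**Theorem 3.7.** *Assume non-uniform ETH. If a normal extension $L$ of $\mathbf{KB}$ is not locally tabular, then $L(5)$ has no circuits of size $x^{o(\log x/(\log\log x)^2)}$, where $x$ is the input length. In particular, $L(5)\notin\mathrm P$.*

**Proof.** If Lemma 2.3 or Lemma 3.3 applies, then $L(5)$ is coNP-hard, and such circuits would give quasi-polynomial circuits for 3-SAT. Otherwise, $L$ is pretransitive and Lemma 3.5 applies. Taking $N=n$ and $g=\ell=\lceil\sqrt n\,\rceil$, we obtain $n$ addresses of length $2^{O(\sqrt n\log n)}$. Hard-wire them into the reduction of Lemma 2.2, with $b=1$. The supposed circuits for $L(5)$ then yield circuits of size $2^{o(n)}$ for 3-SAT. □

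**Remark 3.8.** One variable does not suffice here, in contrast with [10]. Consider the reflexive and symmetric frame on $\mathbb Z$ in which $xRy$ means $|x-y|\ne1$. For non-empty $S$, we have $\Diamond S=\mathbb Z$ unless $S$ is $\{x\}$ or $\{x-1,x+1\}$ for some $x$. Each of these two sets is the complement of $\Diamond$ applied to the other. So, every single-variable model on this frame has at most three bisimulation classes. Hence, its logic has finitely many non-equivalent 1-formulas, and its single-variable fragment is in P. On the other hand, $\{0\}$ and $\{1\}$ generate all singletons, so the logic is not locally tabular. A non-symmetric logic with these two properties was given by Shapirovsky [12].

## 4 Complexity of finite-variable fragments: reflexive frames

We now construct a logic that has tractable fragments without being locally tabular. No complexity assumption is used in this section.

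For $m\ge1$, let $\mathfrak F_m$ have the worlds $a_1,\ldots,a_m,b_1,\ldots,b_m$. Let $a_iRa_j$ and $b_iRb_j$ hold for all $i$ and $j$, and put
$$a_iRb_j\iff i\ne j,\qquad\qquad b_iRa_j\iff i\le j.$$
Let $L_0$ be the logic of these frames. It contains **T** and is 2-transitive.

For a set $S$ of worlds, put $S_A=\{i:a_i\in S\}$ and $S_B=\{i:b_i\in S\}$. Given a model, we use the same notation for formulas. If $S\ne\varnothing$, then
$$(\Diamond S)_A=\begin{cases}[m]\setminus\{j\}&\text{if }S=\{b_j\},\\ [m]&\text{otherwise,}\end{cases}\qquad(\Diamond S)_B=\begin{cases}[\max S_A]&\text{if }S_B=\varnothing,\\ [m]&\text{otherwise.}\end{cases}\tag{3}$$

**Lemma 4.1.** *The logic $L_0$ is not locally tabular.*

**Proof.** In $\mathfrak F_m$, make $p_1$ true exactly at the $a_i$ with $i$ odd, and $p_2$ exactly at the $a_i$ with $i$ even. We show, by downward induction, that $\{a_j\}$ is definable for every $j\ge2$.

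Removing $a_{j+1},\ldots,a_m$ from the values of the two variables leaves definable sets $S$ and $S'$ whose largest indices are $j$ and $j-1$. By (3), $\Diamond S\setminus\Diamond S'=\{b_j\}$, and the complement of $\Diamond\{b_j\}$ is $\{a_j\}$. Thus, there are at least $m-1$ non-equivalent 2-formulas, for every $m$. □

Each step of this induction uses earlier formulas more than once. We show that this cannot be avoided with any fixed number of variables.

Fix $k$ and a valuation of $p_1,\ldots,p_k$ in $\mathfrak F_m$. The *colour* of $i\in[m]$ records the values of these variables at $a_i$ and $b_i$. There are $\kappa=4^k$ possible colours. A *gap* of $Z\subseteq[m]$ is a maximal interval of $[m]$ disjoint from $Z$. Call $Z$ *closed* if no colour occurs exactly once in any of its gaps.

**Lemma 4.2.** *Every $G\subseteq[m]$ has a least closed superset $\overline G$, and $|\overline G|<(|G|+1)2^\kappa$.*

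**Proof.** The set $[m]$ is closed. Let $Z$ and $Z'$ be closed, and let $i\notin Z\cap Z'$; say, $i\notin Z$. The gap of $Z$ containing $i$ has another index of the same colour, and is included in a gap of $Z\cap Z'$. So, $Z\cap Z'$ is closed, and $\overline G$ exists.

Consider a gap of $G$ with at most $c$ colours. If some colour occurs in it exactly once, add that index to $G$, and repeat in the resulting gaps. There are at most two of them, and each has at most $c-1$ colours. This adds at most $2^c-1$ indices. Treating every gap in this way gives a closed set of the required size. □

Put $G_0=\varnothing$ and $Z_d=\overline{G_d}$. Obtain $G_{d+1}$ by adding to $G_d$, for each colour, the two largest indices of that colour outside $Z_d$, if there are any. Then,
$$Z_d\subseteq Z_{d+1},\qquad |Z_d|<(2\kappa d+1)2^\kappa.\tag{4}$$

**Lemma 4.3.** *Let $\theta$ be a $k$-formula with $|\theta|<2^d$. Then,*

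- (a) *outside $Z_d$, membership in $\theta_A$ depends only on colour;*
- (b) *within each gap of $Z_d$, membership in $\theta_B$ depends only on colour.*

**Proof.** We use induction on $d$; the case $d=0$ is vacuous. Assume the statement for $d$. By a second induction, on formulas $\theta$ with $|\theta|<2^{d+1}$, we prove (b) for $Z_{d+1}$ together with the following strengthening of (a):

- (a′) there is $J\subseteq Z_{d+1}$, with $|J|\le1$, such that, outside $Z_d\cup J$, membership in $\theta_A$ depends only on colour.

The cases of variables and $\bot$ are immediate.

Let $\theta=\theta_1\to\theta_2$. Condition (b) is inherited from the two arguments. One argument has length less than $2^d$, and so satisfies (a) for $Z_d$. Hence, the set $J$ of the other argument serves for $\theta$.

Let $\theta=\Diamond\chi$. By (3), condition (a′) is trivial unless $\chi$ defines a singleton $\{b_j\}$. In that case, $j\in Z_{d+1}$. Indeed, otherwise its gap would contain another index of the same colour, which would belong to $\chi_B$ by (b). So, we take $J=\{j\}$.

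Condition (b) is trivial unless $\theta_B=[i]$, where $i=\max\chi_A$. It suffices to show that $i\in Z_{d+1}$. Suppose not, and let $J$ be the set given by (a′) for $\chi$. Then, $i\notin Z_d\cup J$. By the definition of $G_{d+1}$, two larger indices outside $Z_d$ have the colour of $i$. At least one of them lies outside $J$, and so belongs to $\chi_A$. This contradicts the choice of $i$. □

**Theorem 4.4.** *The logic $L_0\supseteq\mathbf T$ is coNP-complete, is not locally tabular, and has tractable fragments. For fixed $k$, every $L_0$-consistent $k$-formula of length $n\ge2$ is satisfiable in some $\mathfrak F_m$ with $m=O(\log n)$.*

**Proof.** Let $\varphi$ be true at a world with index $i_0$ of a model on $\mathfrak F_m$. Call $Y\subseteq[m]$ *sufficient* if it contains $i_0$ and, for every subformula $\theta$ of $\varphi$, contains

- the largest element of $\theta_A$, if $\theta_A\ne\varnothing$;
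- at least $\min(2,|\theta_B|)$ elements of $\theta_B$.

The subframe on the worlds with indices in $Y$ is isomorphic to $\mathfrak F_{|Y|}$. If $Y$ is sufficient, then (3) shows, by induction on subformulas, that passing to this subframe preserves their truth.

There is a sufficient set of size at most $3|\varphi|+1$, so $L_0$ is in coNP. It is coNP-hard since its modality-free formulas are the classical tautologies. It is not locally tabular by Lemma 4.1.

Now, let $\varphi$ be a $k$-formula, and let $d$ be least with $|\varphi|<2^d$. Let $Y$ consist of $i_0$, the elements of $Z_d$, and, in each gap of $Z_d$, the two largest indices of every colour occurring there.

Let $\theta$ be a subformula of $\varphi$. By Lemma 4.3(a), the largest element of $\theta_A$, if it exists, is in $Z_d$ or is the largest index of its colour outside $Z_d$. Either way, it is in $Y$. By Lemma 4.3(b), either $\theta_B\subseteq Z_d$, or $\theta_B$ contains all the indices of some colour occurring in some gap. In the latter case, two of them are in $Y$, since $Z_d$ is closed. Thus, $Y$ is sufficient. By (4), $|Y|\le c_kd$, where $c_k$ depends only on $k$.

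To decide whether $\varphi$ is consistent, it therefore suffices to try all $\kappa^m$ valuations in $\mathfrak F_m$, for each $m\le c_kd$. For fixed $k$, this takes polynomial time. □

**Remark 4.5.** It matters here that formulas are written as strings. The addresses in the proof of Lemma 4.1 have polynomially many distinct subformulas. So, by Lemma 2.2, $L_0(3)$ becomes coNP-hard if inputs may share subformulas. Theorems 2.5, 3.6, and 3.7 hold under either convention.

## 5 Conclusion

The fifteen logics of the modal cube are obtained by combining seriality, reflexivity, symmetry, transitivity, and Euclideanness. Each of them, apart from **K**, **KD**, and **T**, contains **KB**, **K4**, or **K5**. All extensions of **K5** are locally tabular [9], while the three exceptional logics are contained in $L_0$. Theorems 2.5, 3.6, and 4.4 thus give the following.

**Corollary 5.1.** *Assume ETH, and let $\Lambda$ be a logic of the modal cube. Having tractable fragments is equivalent to local tabularity for all normal extensions of $\Lambda$ if, and only if, $\Lambda\notin\{\mathbf K,\mathbf{KD},\mathbf T\}$.*

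Three questions remain. First, we do not know whether every extension of **KB** that is not locally tabular has a coNP-hard finite-variable fragment; by Lemmas 2.3, 3.2, and 3.3, only the case of arrays is open. Second, the least number of variables for which Theorem 3.7 holds is between two and five. Third, we have no exact criterion for arbitrary normal modal logics. By Theorem 4.4, such a criterion must cover some logics with infinitely many non-equivalent formulas in two variables.
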